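# The price of not overestimating the number of turning points in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a regression estimate *honest* if, whatever the regression function, with probability at least $1-\alpha$ it has no more turning points than that function. We give a rule, based on residual correlation, that makes any independent pilot estimate honest. For independent sub-Gaussian errors of known scale $\sigma$, it multiplies the average squared error by a constant arbitrarily close to 1 and adds $O(\sigma^2(k+1)/n)$, where $k$ is the true number of turning points. For Gaussian errors and randomized estimates, the leading constant has the critical value $2-\alpha$. Between 1 and $2-\alpha$, the best worst-case additive term grows like $k$. Above $2-\alpha$ it grows like $\sqrt k$, up to a factor $\log k$. For a fixed Lipschitz curve with finitely many turning points, and i.i.d. errors with all moments, one estimate asymptotically has both the exact count and the accuracy of the best kernel bandwidth of order $n^{-1/5}$ in a grid of polynomial size. Uniformly over a class, honesty need not be free: on the Sobolev ball of order four, with Gaussian errors, no honest estimate attains Pinsker's constant.

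AMS Subject Classifications: Primary 62G08; secondary 62C20, 62G15.

Key words and phrases: Nonparametric regression, turning points, residual correlation, oracle inequality, Pinsker's constant.

## 1 Introduction

Consider the fixed design regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

with independent centred errors. An estimate of $m$ is commonly judged on two grounds. It should have a small average squared error, and it should not show more peaks and troughs than $m$ has.

Braun and Rousson (2000) chose the bandwidth of a kernel estimate from the autocorrelations of its residuals. In their simulations this recovered the number of turning points better than cross-validation. Brunel-Piccinini and Larramendy-Valverde (2004) studied a lag-one version of the rule, with a view to optimality in the sense of Shibata (1981). They tabulated both the loss and the error in the number of turning points, and observed that balancing bias and variance need not give the right shape. We ask how much accuracy must be given up, by any method, to control that number. None of the results of these two papers is used below.

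The control has to be one-sided, since arbitrarily small bumps cannot be ruled out (Donoho, 1988). Davies and Kovac (2001) and Davies, Kovac and Meise (2009) obtain it by minimizing the number of local extremes over a multiresolution confidence region. Bauer, Munk, Sieling and Wardetzky (2017) use the Kolmogorov norm. The error bounds for multiresolution estimates, like those for multiscale step functions (Li, Guo and Munk, 2019), contain logarithmic factors. Sharp oracle inequalities are known for least squares and penalized fits of piecewise monotone signals (Bellec, 2018; Minami, 2020). These do not control an unknown number of turning points, and do not compete with an arbitrary smoother.

We start from an arbitrary pilot estimate, independent of the data used to correct it, and prove three results.

1. Under sub-Gaussian errors, the pilot can be made honest with a leading constant close to 1 and an additive cost of order $\sigma^2/n$ per *true* turning point. There is no logarithm, however much the pilot oscillates (Theorem 1). For a fixed piecewise monotone Lipschitz curve, the two aims above can then be met together (Corollary 1).
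2. Under Gaussian errors, this cost is optimal in the worst case for every leading constant between 1 and $2-\alpha$. Above $2-\alpha$, the number of turning points is replaced by its square root, up to a logarithm (Theorem 2).
3. Under Gaussian errors, honesty is incompatible with exact asymptotic minimaxity on the Sobolev ball of order four (Theorem 3).

The guarantee concerns the number of turning points. It does not certify their locations.

Several ingredients are borrowed. Testing against an independent pilot is the idea of Wasserman, Ramdas and Balakrishnan (2020), and the weighted penalty follows Birgé and Massart (2001). Chi-square estimates of the distance to a pilot appear in Robins and van der Vaart (2006). Blau and Michaeli (2018) use the fact that a posterior draw doubles the Bayes risk. Moment matching in lower bounds is used by Lepski, Nemirovski and Spokoiny (1999).

Section 2 defines the rule. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Technical lemmas are in Appendix A.

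## 2 The selection rule

Functions are identified with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm. The number of turning points $N(f)$ is the number of sign changes among the nonzero differences $f_{i+1}-f_i$.

Given $g\in\mathbb R^n$ and a tolerance $\delta>0$, cut $\{1,\dots,n\}$ from left to right into *cells*. Each cell is the longest interval, starting after the previous one, on which $g$ is within squared distance $\delta$ of a monotone vector. Let $J=J_g$ be the number of cells.

A *cellwise fit* $c$ of $g$ is obtained by choosing a direction for each cell and replacing $g$ there by its monotone least squares fit in that direction. There are $2^J$ choices. A *clipping* of $c$ is a vector $f$ such that, on each cell $I$,

$$f_i=\min\{\max(c_i,a_I),\,b_I\}\qquad\text{for some real numbers }a_I\le b_I .$$

Let $\mathcal G$ be a finite set of pilots, let $0<\eta\le1/100$, and take $\delta=\sigma^2/\eta^2$. Give each cellwise fit $c$ of $g\in\mathcal G$ the weight $\Delta(c)=\log|\mathcal G|+J_g\log2$, so that $\sum_c e^{-\Delta(c)}=1$. The rule has two steps.

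*Step 1. Choose the cellwise fit $\hat c$ minimizing $\|Y-c\|^2+4\sigma^2\Delta(c)/\eta$.*

*Step 2. Among the clippings $f$ of $\hat c$ that satisfy*

$$\langle \hat c-f,\;Y-f\rangle\le\tfrac14\|\hat c-f\|^2+2\sigma^2\big(\Delta(\hat c)+\log(1/\alpha)\big),\tag{1}$$

*choose one, $\hat f$, with the fewest turning points.*

Condition (1) requires that the residuals $Y-f$ be weakly correlated with the oscillations that were removed. It holds for $f=\hat c$. Ties are broken in any measurable way.

## 3 Optimality of the correlation criterion

### 3.1 Notations and Assumptions

Write $d_A(f,m)=n^{-1}\|f-m\|^2$ and $M_k=\{f:N(f)\le k\}$. The set $M_k$ is closed. Fix $\alpha\in(0,1)$. An estimate $\hat f$, possibly randomized, is *honest* if

$$\mathbb P_m\big(N(\hat f)\le N(m)\big)\ge1-\alpha\qquad\text{for every }m\in\mathbb R^n .$$

Pilots are deterministic vectors. Random pilots independent of $Y$ are covered by conditioning. The letters $c,C$, when used for constants, may change value from line to line. Each result uses one of the following assumptions.

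$(\mathrm A_1)$: The errors are independent and $\mathbb Ee^{t\varepsilon_i}\le e^{t^2\sigma^2/2}$ for all real $t$, with $\sigma$ known.

$(\mathrm A_2)$: The errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known.

$(\mathrm A_3)$: The errors are i.i.d., centred and nondegenerate, with all moments finite. Their law is unknown. The function $m$ is fixed and Lipschitz, and has $N_0<\infty$ turning points on $[0,1]$. The kernel $K$ is Lipschitz on $\mathbb R$, compactly supported, and has integral 1. The grid $H_n\subset[an^{-1/5},bn^{-1/5}]$, with $0<a<b$, has at most polynomially many elements.

Under $(\mathrm A_3)$, let $\hat m_h(x)=(nh)^{-1}\sum_iK((x-x_i)/h)Y_i$.

Under $(\mathrm A_1)$, Chernoff's bound gives, for any fixed vector $y$ and any $\lambda,x>0$,

$$\mathbb P\big(2\langle y,\varepsilon\rangle>\lambda\|y\|^2+2\sigma^2x/\lambda\big)\le e^{-x}.\tag{2}$$

### 3.2 Optimality results

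**Theorem 1** *Under $(\mathrm A_1)$, the estimate $\hat f$ of Section 2 is honest. For every $m$ and $x>0$, with probability at least $1-3e^{-x}$,*

$$\|\hat f-m\|^2\le(1+C\eta)\min_{g\in\mathcal G}\|g-m\|^2+\frac C{\eta^{3}}\Big[\min_f\big\{\|f-m\|^2+\sigma^2N(f)\big\}+\sigma^2\Big(1+\log\frac{|\mathcal G|}\alpha+x\Big)\Big],$$

*where $C$ is an absolute constant. The minimum over $f$ is at most $\sigma^2N(m)$.*

**Corollary 1** *Under $(\mathrm A_3)$ there are estimates $\hat f_n$, depending only on the data, $K$ and $H_n$, such that almost surely $N(\hat f_n)=N_0$ for all large $n$ and*

$$\limsup_{n\to\infty}\frac{d_A(\hat f_n,m)}{\inf_{h\in H_n}d_A(\hat m_h,m)}\le1 .$$

Under $(\mathrm A_2)$, define the price of honesty at leading constant $A$ by

$$\mathcal P(A,k)=\sup_{n,\;g\in\mathbb R^n}\ \inf_{\hat f\text{ honest}}\ \sup_{m\in M_k}\ \frac{\mathbb E\|\hat f-m\|^2-A\|g-m\|^2}{\sigma^2}.$$

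**Theorem 2** *Assume $(\mathrm A_2)$. For all large $k$, with positive constants depending only on $A$ and $\alpha$,*

$$ck\le\mathcal P(A,k)\le Ck\quad\text{if }1<A<2-\alpha,$$

$$c\sqrt k\le\mathcal P(A,k)\le C\sqrt k\,\log k\quad\text{if }A>2-\alpha .$$

*More precisely, for $A>2-\alpha$ and each pilot $g$ there is an honest randomized estimate $\tilde f$ such that, for all $m$,*

$$\mathbb E\|\tilde f-m\|^2\le A\|g-m\|^2+C\min_f\Big\{\|f-m\|^2+\sigma^2\sqrt{N(f)+1}\,\log(N(f)+2)\Big\}.\tag{3}$$

Let $W=\{m:\int_0^1(m^{(4)})^2\le1\}$. Under $(\mathrm A_2)$ the unrestricted minimax risk on $W$ for the loss $d_A$ is $(1+o(1))R_n$, where

$$R_n=9^{1/9}\Big(\frac{4\sigma^2}{5\pi n}\Big)^{8/9}$$

(Pinsker, 1980; Nussbaum, 1985; Speckman, 1985).

**Theorem 3** *Assume $(\mathrm A_2)$. There is $c=c(\alpha)>0$ such that, as $n\to\infty$,*

$$(1+c+o(1))R_n\le\inf_{\hat f\text{ honest}}\ \sup_{m\in W}\mathbb E\,d_A(\hat f,m)\le(2-\alpha+o(1))R_n .$$

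We do not determine the exact constant in Theorem 3, or whether there is such a gap for other orders, in particular order two. The factor $\log k$ in Theorem 2 is also left open.

The upper bounds rest on three deterministic lemmas.

**Lemma 1** *Let $g\in\mathbb R^n$, $\delta>0$ and $f\in M_k$. Then $J\le2k+1+2\|g-f\|^2/\delta$. There is a cellwise fit $c$ with $g-c=r+e$, where $r$ and $e$ are supported on complementary unions of cells, such that*

$$\|e\|^2\le k\delta,\qquad\langle r,f\rangle\le0,\qquad r\text{ is orthogonal to every clipping of }c .$$

*Consequently $\langle r,g-f\rangle\ge\|r\|^2$ and $\|c-f\|\le\|g-f\|+\sqrt{k\delta}$.*

**Lemma 2** *For every cellwise fit $c$ and every $m\in\mathbb R^n$, there is a clipping $f$ of $c$ such that $N(f)\le N(m)$ and $f_i$ lies between $c_i$ and $m_i$ for all $i$.*

**Lemma 3** *Let $g\in\mathbb R^n$, $k\ge0$ and $0<\eta\le1/100$. There are an orthogonal projection $P$ of rank $p\le C(\eta)(k+1)\log(k+2)$ and a compactly supported probability $\mu$ on $\{u:g-u\in M_k\}$ with the following properties. If $a=\int\|u\|^2d\mu$ and $b=\int u\,d\mu$, then $\|b-Pb\|\le4\eta\sqrt a$ and*

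$$(1-12\eta)a-2\langle Pb,g-m\rangle\le(1+4\eta)\|P(g-m)\|^2\qquad\text{for all }m\in M_k.\tag{4}$$

*When $g\in M_k$, one can take $P=0$ and $\mu$ the point mass at $0$.*

**Proof of Theorem 1.**

*i. Honesty.* For each candidate $c$, let $f_c$ be the clipping given by Lemma 2, and put $u_c=c-f_c$. These vectors are deterministic, and $\langle u_c,m-f_c\rangle\le0$. Hence $\langle u_c,Y-f_c\rangle\le\langle u_c,\varepsilon\rangle$. Apply (2) with $\lambda=1/2$ and $x=\Delta(c)+\log(1/\alpha)$, and sum over $c$. With probability at least $1-\alpha$, the vector $f_{\hat c}$ satisfies (1). Then $N(\hat f)\le N(f_{\hat c})\le N(m)$.

*ii. The cost of Step 2.* Put $u=\hat c-\hat f$. By (1),

$$\begin{aligned}\|\hat f-m\|^2&=\|\hat c-m\|^2+2\langle u,Y-\hat f\rangle-2\langle u,\varepsilon\rangle-\|u\|^2\\&\le\|\hat c-m\|^2+4\sigma^2\big(\Delta(\hat c)+\log(1/\alpha)\big)+\big(-2\langle u,\varepsilon\rangle-\tfrac12\|u\|^2\big).\end{aligned}$$

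Use Lemma 4 (Appendix A), Markov's inequality and a union bound, noting that $J\log3\le2\Delta$. With probability at least $1-e^{-x}$, the last bracket is at most $64\sigma^2(3\Delta(\hat c)+x)$. Since $196\le2/\eta$,

$$\|\hat f-m\|^2\le\|\hat c-m\|^2+2\sigma^2\Delta(\hat c)/\eta+64\sigma^2\big(x+\log(1/\alpha)\big).\tag{5}$$

*iii. The cost of Step 1.* Let $g$ and $f$ attain the two minima in the theorem. Put $k=N(f)$, and let $c^*$ be the fit given by Lemma 1. Apply (2) with $\lambda=\eta$ to every $c-m$ at level $\Delta(c)+x$, and to $m-c^*$ at level $x$. With probability at least $1-2e^{-x}$, the definition of $\hat c$ gives

$$(1-\eta)\|\hat c-m\|^2+2\sigma^2\Delta(\hat c)/\eta\le(1+\eta)\|c^*-m\|^2+4\sigma^2(\Delta(c^*)+x)/\eta.\tag{6}$$

Lemma 1 with $\delta=\sigma^2/\eta^2$ yields

$$\|c^*-m\|\le\|g-m\|+2\|f-m\|+\sigma\sqrt k/\eta,$$

$$\sigma^2\Delta(c^*)\le\sigma^2(\log|\mathcal G|+2k+1)+4\eta^2\big(\|g-m\|^2+\|f-m\|^2\big).$$

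Insert these bounds in (6), use $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$, and combine with (5). □

**Proof of Corollary 1.** Let $r=\lfloor n^{1/10}\rfloor$ and $s=n^{1/100}$, with $n$ large. Split the indices into consecutive blocks of length $r$ or $r+1$, and hold out the last index of each block. Let $g_h$ be $\hat m_h$ computed with each held-out $Y_i$ replaced by $Y_{i-1}$. These pilots are independent of the held-out data. Apply the rule on the held-out points, with $s$ in place of $\sigma$, $\alpha=n^{-2}$ and $\eta=\min(1/100,1/\log n)$. Extend the result as a constant on each block.

By the Borel–Cantelli lemma, almost surely $\max_{i\le n}|\varepsilon_i|\le s$ for large $n$. We may therefore truncate the errors at $s$. Once recentred they satisfy $(\mathrm A_1)$ with parameter $s$. Recentring adds to $m$ a constant $O(1/n)$, which leaves $N(m)$ unchanged and is negligible in the loss.

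The following bounds hold almost surely, uniformly in $h\in H_n$ and in the design points. Hoeffding's inequality gives

$$|g_h-\hat m_h|=O\Big(s\sqrt{\log n/(rnh)}+1/n\Big)=o(n^{-2/5}).$$

As $K$ and $m$ are Lipschitz, $\hat m_h-m$ varies by $O(rs/(nh))=o(n^{-2/5})$ within a block, and $m$ varies by $O(r/n)$. In Theorem 1 with $x=2\log n$, the additive term contributes $O(rs^2\log^4n/n)=o(n^{-4/5})$ to the average loss. Hence

$$d_A(\hat f_n,m)^{1/2}\le(1+o(1))\inf_hd_A(\hat m_h,m)^{1/2}+o(n^{-2/5}).\tag{7}$$

Now write $n\,d_A(\hat m_h,m)=\|\beta+S\varepsilon\|^2$, with the original errors, the bias vector $\beta$ and the smoothing matrix $S$. The operator norm of $S$ is bounded and $\operatorname{tr}S^TS\ge c/h$. The mean $E_h$ of this variable is therefore at least $cn^{1/5}$. Whittle's (1960) inequalities for linear and quadratic forms bound its central moment of order $2p$ by

$$C_p\big(\|S^T\beta\|^2+\operatorname{tr}[(S^TS)^2]\big)^p\le C_p'E_h^p .$$

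For large $p$, a union bound shows that $\inf_hd_A(\hat m_h,m)\ge cn^{-4/5}$ eventually. With (7), this proves the claim on the loss.

The same moment bound gives $\inf_h d_A(\hat m_h,m)\to0$, since $E_h=o(n)$. Thus $d_A(\hat f_n,m)\to0$. If $N_0\ge1$, choose $N_0+2$ points between which $m$ alternately rises and falls. Near each of them, $\hat f_n$ is eventually close to $m$ at some design point, so $N(\hat f_n)\ge N_0$. The reverse inequality holds eventually because $\sum n^{-2}<\infty$. □

**Proof of the upper bounds in Theorem 2.** For $A>1$, the bound $Ck$ follows by integrating Theorem 1 over $x$. It remains to prove (3). Take $\sigma=1$.

It suffices to obtain the constant $2+C\eta$ at every level. Indeed, for $\alpha'<\alpha$, one may return $g$ with probability $\alpha'$ and otherwise run the procedure at level $\alpha-\alpha'$. The result is honest, with leading constant at most $2-\alpha'+C\eta$.

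*i. The procedure.* Index the objects of Lemma 3 by $k$. Put

$$X=g-Y,\qquad Q_k=\|P_kX\|^2-p_k,\qquad x_{(k)}=x+2\log(k+2),\qquad\xi_k(x)=2\sqrt{p_kx_{(k)}}+4x_{(k)}/\eta .$$

With $x^*=\log(6/\alpha)$, let $\hat k$ be the smallest $k$ such that

$$(1-13\eta)a_k-2\langle P_kb_k,X\rangle\le(1+6\eta)Q_k+3\xi_k(x^*).\tag{8}$$

It exists, because $k=N(g)$ qualifies. Let $\tilde k$ minimize $\int\|Y-g+u\|^2d\mu_k+4\log(k+2)/\eta$ over $k\le\hat k$. Return $\tilde f=g-u$, with $u$ drawn from $\mu_{\tilde k}$.

*ii. Honesty.* Write $L=\|g-m\|^2$, $w_k=P_k(g-m)$ and $L_k=\int\|g-u-m\|^2d\mu_k$. We use (2) and the bound $\mathbb P(|\chi_p^2-p|>2\sqrt{px}+2x)\le2e^{-x}$ of Laurent and Massart (2000). On an event $\Omega_x$ of probability at least $1-6e^{-x}$, for all $k$,

$$2|\langle P_kb_k,\varepsilon\rangle|\le\eta a_k+\xi_k(x),\qquad\big|Q_k-\|w_k\|^2\big|\le\eta\|w_k\|^2+\xi_k(x),$$

$$2|\langle g-b_k-m,\varepsilon\rangle|\le\eta L_k+2x_{(k)}/\eta .$$

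On $\Omega_{x^*}$, inequality (4) implies (8) for $k=N(m)$, since $(1+4\eta)/(1-\eta)\le1+6\eta$. Then $N(\tilde f)\le\hat k\le N(m)$.

*iii. The loss.* For any $m$, Lemma 3 gives

$$L_k=L+a_k-2\langle b_k,g-m\rangle\le L+a_k-2\langle b_k,w_k\rangle+4\eta(a_k+L).$$

Also $a_k\le2L_k+2L$. So, for $\xi\ge0$,

$$(1-14\eta)a_k-2\langle b_k,w_k\rangle\le(1+8\eta)L+\xi\quad\Longrightarrow\quad L_k\le(2+C\eta)L+2\xi.\tag{9}$$

Fix $f$, put $k_0=N(f)$ and $j=\min(\hat k,k_0)$, and work on $\Omega_x$. If $j=\hat k$, then (8) gives the premise of (9) with

$$\xi=3\xi_j(x)+3\xi_j(x^*)\le C(\eta,\alpha)(1+x)\sqrt{k_0+1}\,\log(k_0+2).$$

If $j=k_0$, apply (4) and (9) with $f$ in place of $m$. This gives $L_j^{1/2}\le(2+C\eta)^{1/2}\|g-f\|+\|f-m\|$. In both cases the definition of $\tilde k$ yields

$$(1-\eta)L_{\tilde k}\le(1+\eta)L_j+\big(8\log(k_0+2)+4x\big)/\eta .$$

Since $\mathbb E\|\tilde f-m\|^2=\mathbb EL_{\tilde k}$, integration over $x$ completes the proof. □

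**Proof of the upper bound in Theorem 3.** We duplicate the data as in Nemirovski (2000). If $Z$ is an independent standard Gaussian vector, then $Y+\tau\sigma Z$ and $Y-\sigma Z/\tau$ are independent. From the first, build a pilot with maximal risk $(1+\tau^2)^{8/9}(1+o(1))R_n$. Round it to a fine countable grid, so that no question of measurability arises. Apply (3) to the second.

Cubic Taylor approximation of $m\in W$ on $q=\lceil n^{1/8}\rceil$ equal intervals gives $f$ with $\|f-m\|^2\le Cnq^{-8}$ and $N(f)\le Cq$. The additive term in (3) is thus $O(n^{1/16}\log n)=o(nR_n)$. Finally let $\tau\downarrow0$ and $A\downarrow2-\alpha$. □

**Proof of Lemma 1.** The indices can be split into at most $k+1$ intervals on which $f$ is monotone. So, in any family of disjoint intervals, $f$ is monotone on all but at most $k$.

Extend each odd-numbered cell, other than the final cell, by the next index. This gives at least $(J-1)/2$ disjoint intervals on which $g$ is at squared distance more than $\delta$ from every monotone vector. The bound on $J$ follows.

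On cells where $f$ is monotone, fit $g$ in the direction of $f$, and call the residual $r$. On the other cells, of which there are at most $k$, use the better direction and call the residual $e$. Then $\|e\|^2\le k\delta$.

The residual of a monotone least squares fit has nonpositive inner product with every vector monotone in that direction. It also sums to zero on each level set of the fit. Hence $\langle r,f\rangle\le0$, and $r$ is orthogonal to all clippings of $c$, including $c$. It follows that $\langle r,g-f\rangle\ge\|r\|^2$. Therefore $\|g-r-f\|\le\|g-f\|$, which gives the last claim. □

**Proof of Lemma 2.** On a cell $I$, put

$$a=\min_{i\in I}\max(c_i,m_i),\qquad b=\max_{i\in I}\min(c_i,m_i).$$

If $c_i<a$ then $m_i\ge a$, and if $c_i>b$ then $m_i\le b$. So any clipping with lower level at most $a$ and upper level at least $b$ lies between $c$ and $m$.

Suppose that $a<b$, and clip at $a$ and $b$. Let $s$ and $t$ attain the minimum and the maximum above. Then $c_s,m_s\le a<b\le c_t,m_t$. Thus $s<t$ if $c$ is nondecreasing on $I$, and $t<s$ if it is nonincreasing. In both cases the values of $f$ on $I$ can be inserted, in their order, between $m_{\min(s,t)}$ and $m_{\max(s,t)}$ to form a monotone sequence.

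Suppose that $a\ge b$. Since $a\ge\min_Im$ and $b\le\max_Im$, the interval $[b,a]$ meets $[\min_Im,\max_Im]$. Let $f$ be constant on $I$, equal to a common point. Again its values can be inserted monotonically between two entries of $m$ on $I$, possibly the same entry repeated.

Thus $f$ arises from $m$ by keeping two entries per cell, making monotone insertions, and deleting the kept entries. None of these operations increases $N$. □

**Proof of Lemma 3.** We may assume $d=\operatorname{dist}(g,M_k)>0$. Let $g-u_0$ be a nearest point of $M_k$. Form the cells with $\delta=\eta^2d^2/(k+1)$. By Lemma 1, $J\le4(k+1)/\eta^2$.

*i. The subspace.* For a cell $I$ and either monotone fit $c$ on it, call $(c-t)_+1_I$ and $-(t-c)_+1_I$, $t\in\mathbb R$, *caps*. There are $4J$ such families. Each is ordered pointwise, and its norms fill $[0,\infty)$. In each family, retain the caps of squared norm

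$$\frac{\eta^2d^2}{2J}(1+\eta^2)^l,\qquad l=0,1,\dots,$$

up to the first one of norm at least $2d/\eta$. Let $V$ be spanned by the retained caps, the $2J$ residuals $(g-c)1_I$, and $u_0$. The projection $P$ onto $V$ has the required rank.

*ii. One function at a time.* Let $m\in M_k$ and $w=P(g-m)$. We find $u=u(m)$, bounded uniformly in $m$, with $g-u\in M_k$ and

$$\operatorname{dist}(u,V)\le4\eta\|u\|,\qquad(1-6\eta)\|u\|^2\le\langle u,w\rangle+2\eta\|w\|^2.\tag{10}$$

If $\|w\|\ge d/\eta$, then $u=u_0$ works.

Otherwise take $c,r,e$ from Lemma 1 applied to $m$, and $f$ from Lemma 2. Put $\Psi=c-f$ and $u=g-f=r+e+\Psi$. The vector $\Psi$ is a sum of at most $2J$ caps with disjoint supports. Replace each by the largest retained cap of its family that it dominates in absolute value, or by $0$ if there is none. Call the sum $\Psi'$.

As $f$ lies between $c$ and $m$,

$$\|\Psi'\|^2\le\langle\Psi',c-m\rangle=\langle\Psi',w-r-e\rangle .$$

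Since $\langle r,w\rangle\ge\|r\|^2$, we have $\|w-r\|\le\|w\|$. Hence $\|\Psi'\|\le\|w\|+\eta d<2d/\eta$, and the last retained cap of a family is never used. Therefore

$$\|\Psi-\Psi'\|^2\le\|\Psi\|^2-\|\Psi'\|^2\le\eta^2(\|\Psi'\|^2+d^2).$$

We have $d\le\|u\|$. Since $r\perp\Psi$, also $\|\Psi'\|\le\|\Psi\|\le\|u-e\|\le2\|u\|$. Thus $u'=r+\Psi'\in V$ satisfies $\|u-u'\|\le4\eta\|u\|$. By Lemmas 1 and 2, $\langle u',w-u\rangle=\langle u',f-m\rangle\ge0$. Hence

$$\langle u,w-u\rangle\ge-4\eta\|u\|(\|w\|+\|u\|)\ge-2\eta\|w\|^2-6\eta\|u\|^2 .$$

This proves (10), which also bounds $\|u\|$ because $\|w\|<d/\eta$.

*iii. Randomization.* Let $m$ have any finitely supported law on $M_k$. By (10),

$$-2\langle\mathbb Eu,\mathbb Ew\rangle\le-2\,\mathbb E\langle u,w\rangle+\mathbb E\|u\|^2+\mathbb E\|w\|^2\le-(1-12\eta)\mathbb E\|u\|^2+(1+4\eta)\mathbb E\|w\|^2 .$$

So the law of $u(m)$ satisfies (4) on average over $m$. By the minimax theorem for finite games, for each finite subset of $M_k$ some law on the vectors $u(m)$ satisfies (4) at all its points. The closure of $\{u(m):m\in M_k\}$ is compact, so weak compactness gives one $\mu$ that works for all of $M_k$. The first inequality in (10) gives $\|b-Pb\|\le4\eta\sqrt a$. □

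## 4 Lower bounds

### 4.1 The lower bounds in Theorem 2

Take $\sigma=1$, $q=\lfloor k/2\rfloor$ and $n=2q+2$. For $\theta\in[0,1]^q$ and a large $H$, define $m(\theta)$ by

$$m_1=0,\qquad m_{2j}=jH+\theta_j/\sqrt2,\qquad m_{2j+1}=jH-\theta_j/\sqrt2,\qquad m_n=(q+1)H .$$

Then $N(m(\theta))=2\,\sharp\{j:\theta_j>0\}\le k$. The independent statistics $(Y_{2j}-Y_{2j+1})/\sqrt2\sim\mathcal N(\theta_j,1)$ are sufficient.

Let $\hat f$ be honest. If $\hat f_{2j}>\hat f_{2j-1}$ for all $j\le q+1$, put $\hat\theta_j=(\hat f_{2j}-\hat f_{2j+1})/\sqrt2$. Otherwise put $\hat\theta=0$; in that case $\|\hat f-m\|^2\ge(H-2)^2/2\ge q$. In both cases $\|\hat\theta-\theta\|\le\|\hat f-m\|$, and

$$\mathbb P_\theta\big(\sharp\{j:\hat\theta_j>0\}\le\sharp\{j:\theta_j>0\}\big)\ge1-\alpha.\tag{11}$$

*The case $A<2-\alpha$.* Choose $p\in(0,1)$ with $1+(1-\alpha)p>A$. Let the $\theta_j$ be independent, equal to $t$ with probability $p$ and to $0$ otherwise. Take $g=m(\bar\theta)$ with $\bar\theta=(pt,\dots,pt)$, so that $\mathbb E\|g-m\|^2=qt^2p(1-p)$.

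Below, $o(1)$ refers to $t\to0$ and $q\to\infty$. Each posterior probability tends to $p$ as $t\to0$, so the posterior mean $\theta^*$ satisfies $\mathbb E\|\theta^*-\bar\theta\|^2=o(1)\,qt^2$. By (11), with probability at least $1-\alpha-o(1)$, at least $(1-p-o(1))q$ of the $\hat\theta_j$ are nonpositive. Hence

$$\mathbb E\|\hat\theta-\bar\theta\|^2\ge\big((1-\alpha)(1-p)-o(1)\big)\,qp^2t^2 .$$

It follows that

$$\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\|\theta^*-\theta\|^2+\mathbb E\|\hat\theta-\theta^*\|^2\ge qt^2p(1-p)\big(1+(1-\alpha)p-o(1)\big).$$

Fixing $t$ small enough gives $\mathcal P(A,k)\ge ck$ for large $k$.

*Arbitrary $A$.* Take $g=m(t,\dots,t)$. Compare the law of the data at $m=g$ with the mixture in which the $\theta_j$ are independent and uniform on $\{0,2t\}$. The chi-square divergence of the mixture from that law is $(\cosh t^2)^q-1\le e^{qt^4/2}-1$. With $t^4=c/q$ and $c$ small, their total variation distance is at most $(1-\alpha)/4$.

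Under the mixture, (11) shows that at least $q/4$ of the $\hat\theta_j$ are nonpositive with probability at least $1-\alpha-o(1)$. At $m=g$ this event therefore has probability at least $(1-\alpha)/2$. On it the loss is at least $qt^2/4\ge c'\sqrt k$, whereas $\|g-m\|=0$. □

### 4.2 The lower bound in Theorem 3

To a nearly least favourable Gaussian prior we add a steep increasing trend whose slope vanishes at widely spaced sites. This uses very little of the Sobolev constraint. Each site then carries two turning points or none, essentially according to the sign of one variable. We bias that sign in a way that hardly changes the posterior mean.

Throughout, $\rho$ is small and fixed, and $n$ is large depending on $\rho$. Constants do not depend on $\rho$ or $n$.

*i. Rescaling.* Put $\gamma=4/(5\pi)$. Let $T$ be the multiple of 10 nearest to $\rho^{-23}$. Let $\Lambda=JT$ be the largest multiple of $T$ with $\sigma^2\Lambda^9\gamma\le9n$. Write $m(x)=\sigma\sqrt{\Lambda/n}\,F(\Lambda x)$, and rescale $Y$ in the same way.

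Here and in Lemmas 5 and 6, the norm is $\|F\|^2=(\Lambda/n)\sum_iF(i\Lambda/n)^2$. For this norm the noise is standard Gaussian, and $d_A=(\sigma^2/n)\|\hat F-F\|^2$. Also $R_n\sim(\sigma^2/n)\gamma\Lambda$, and $m\in W$ as soon as

$$\Lambda^{-1}\int_0^\Lambda(F^{(4)})^2\le\gamma/9.\tag{12}$$

Let $\mathcal T$ be the space of $\Lambda$-periodic trigonometric polynomials with frequencies $|\omega|\le1$. On $\mathcal T$ our norm is that of $L^2[0,\Lambda]$. Define the sites $t_j=(j-\frac12)T$ and the intervals $I_j=[t_j-T/2,\,t_j+T/2]$, for $1\le j\le J$. Since $X'(t_j)^2\le C\int_{|y-t_j|\le1}(X'^2+X''^2)$,

$$\sum_jX'(t_j)^2\le C\|X\|^2\qquad\text{for }X\in\mathcal T.\tag{13}$$

*ii. The prior.* Let $\Sigma$ act on $\mathcal T$ as the Fourier multiplier

$$S(\omega)=(1-\rho^{39})\min\{\omega^{-4}-1,\ \rho^{-32}\}.$$

The truncation acts only on $|\omega|\le\rho^8$. With integrals over $[-1,1]$,

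$$\frac1{2\pi}\int\frac S{1+S}\ge\gamma-C\rho^{39},\quad\frac1{2\pi}\int\omega^8S\le(1-\rho^{39})\frac\gamma9,\quad\int\omega^2S\asymp\rho^{-8},\quad\int\omega^4S\le2.\tag{14}$$

Define the trend $v$ by $v(0)=0$ and $v'(t_j+y)=\rho^{-3}(T/\pi)^2\sin^2(\pi y/T)$. Then

$$0.4\,\rho^{-3}y^2\le v'(t_j+y)\le\rho^{-3}y^2\quad(|y|\le T/2),\qquad|v^{(4)}|\le C\rho^{20}.\tag{15}$$

Fix a real Schwartz function $\varphi$ with spectrum in $[-\frac12,\frac12]$, whose translates by $10\mathbb Z$ are orthonormal, and with $c_0=\varphi'(0)>0$. A dilated and shifted Meyer scaling function will do. The $\Lambda$-periodizations $\varphi_j$ of $\varphi(\cdot-t_j)$ are orthonormal. Let $\Pi$ be the projection onto their span. Since $S\ge1$ on $[-\frac12,\frac12]$, the operator $\Sigma-\Pi$ is nonnegative.

Fix a bounded function $\psi$, supported on $[-1,1]$ and orthogonal to all polynomials of degree at most 200, with $\int_{-1}^0\psi<0$. Fix a smooth $\kappa\ge0$ supported on $[-1,1]$, with $\kappa(0)>0$.

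Let $\zeta$ be centred Gaussian in $\mathcal T$ with covariance $\Sigma-\Pi$. Put $\tau_j=\zeta'(t_j)$, so that $\operatorname{Var}\tau_j\asymp\rho^{-8}$. Given $\zeta$, let the $\beta_j$ be independent with densities

$$\beta\mapsto(2\pi)^{-1/2}e^{-\beta^2/2}+\kappa(\tau_j)\,\psi\big((\tau_j+c_0\beta)/\rho\big).\tag{16}$$

The second term vanishes for $|\beta|>2/c_0$. So (16) is a density if $\kappa$ is small enough, independently of $\rho$. The prior is

$$F=v+\xi,\qquad\xi=\zeta+\sum_j\beta_j\varphi_j .$$

All moments of $\xi$ up to order 200 equal those of $\mathcal N(0,\Sigma)$.

We use the following law of large numbers twice.

(L) Let $X$ be centred Gaussian in $\mathcal T$, with covariance at most $\Sigma$ and $\operatorname{Var}X'(t_j)\ge1$. For measurable $\chi$ with $0\le\chi\le1$, the variance of $J^{-1}\sum_j\chi(X'(t_j))$ tends to $0$ as $n\to\infty$.

Indeed, by (13) the correlation matrix of the $X'(t_j)$ has operator norm bounded in $n$, so its average absolute entry tends to 0. The covariance of two $[0,1]$-valued functions of jointly Gaussian variables is at most the absolute correlation of those variables.

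*iii. Reduction to the Bayes risk.* The quadratic functionals $\Lambda^{-1}\int(F^{(4)})^2$ and $\Lambda^{-1}\|\xi\|^2$ have the same means and variances as in the Gaussian case, and these variances tend to 0. By (14) and (15), with probability tending to 1 both (12) and $\|\xi\|^2\le Q\Lambda$ hold, for some $Q=Q(\rho)$.

Let $\hat F$ be honest. Replace it by $v$ whenever $\|\hat F-v\|^2>4Q\Lambda$. It remains honest, because $v$ is monotone, and its loss does not increase on the event just described. By the Cauchy–Schwarz inequality, the complement of that event contributes $o(\Lambda)$ to its Bayes risk. It therefore suffices to bound the Bayes risk from below.

*iv. The forced error.* Let $D$ be the posterior mean, $G$ its Gaussian approximation from Lemma 5, and $c_1$ the constant of Lemma 6. Call a site $j$ *marked* if

$$-\rho^{-5}\le G'(t_j)\le-c_2\rho\qquad\text{and}\qquad|(G-v)''|\le\rho^{-1/2}\ \text{ on }I_j .$$

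The multiplier $S^2/(1+S)$ lies between $S-1$ and $S$. So $G'(t_j)$ is centred with variance $\asymp\rho^{-8}$, and the higher derivatives of $G-v$ have bounded variances. For small $c_2>0$,

$$\mathbb P\big(G'(t_j)\le-c_2\rho\big)\ge\tfrac12-\tfrac12c_1\rho^5 .$$

The other two conditions fail with probability $O(\rho^7)$, by the moment bound in the proof of Lemma 6. By (L) and Markov's inequality, with probability at least $1-\rho$ there are at least $(\frac12-c_1\rho^5)J$ marked sites.

At a marked site, (15) gives $G'\le-c_2\rho/2$ on $|y-t_j|\le c_3\rho^2$, for a small $c_3>0$. It also gives $G'\ge1$ on $[t_j+T/4,\,t_j+T/2]$. Suppose that $\hat F$ has no strict descent in the first window, or no strict ascent in the second. As the mesh $\Lambda/n$ tends to 0, the site then contributes at least $c\rho^2(\rho^2)^3=c\rho^8$ to $\|\hat F-G\|^2$.

If $\hat F$ has both the descent and the ascent at $\ell$ marked sites, then $N(\hat F)\ge2\ell-1$. By honesty and Lemma 6, $N(\hat F)\le(1-4c_1\rho^5)J$ with probability at least $1-\alpha-\rho$. So, with probability at least $1-\alpha-2\rho$, at least $c_1\rho^5J-1$ marked sites contribute. Hence

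$$\mathbb E\|\hat F-G\|^2\ge c\rho^{13}J\ge c'\rho^{36}\Lambda .$$

By Lemma 5,

$$\begin{aligned}\mathbb E\|\hat F-F\|^2&=\mathbb E\|D-F\|^2+\mathbb E\|\hat F-D\|^2\\&\ge\mathbb E\|D-F\|^2+\tfrac12\mathbb E\|\hat F-G\|^2-\mathbb E\|G-D\|^2\\&\ge(\gamma+c\rho^{36}-C\rho^{39})\Lambda .\end{aligned}$$

For small fixed $\rho$, the last bracket exceeds $\gamma$. □

## 5 Appendix A: Technical Lemmas

**Lemma 4** *Assume $(\mathrm A_1)$. For a fixed cellwise fit $c$ with $J$ cells, let $Z$ be the supremum of $-2\langle c-f,\varepsilon\rangle-\frac12\|c-f\|^2$ over its clippings $f$. Then $\mathbb E\exp(Z/(64\sigma^2))\le3^J$.*

**Proof.** Take $\sigma=1$ and replace $\varepsilon$ by $-\varepsilon$. On one cell put $u_t=(c-t)_+$. Given $R>0$, choose $t_0$ with $\|u_{t_0}\|=R$. For $t\ge t_0$, on the support of $u_{t_0}$, the ratio $u_{t,i}/u_{t_0,i}$ lies in $[0,1]$ and is nondecreasing in $c_i$.

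Order the indices by decreasing $c_i$. By Abel summation, $\langle u_t,\varepsilon\rangle$ is at most the largest partial sum of the $u_{t_0,i}\varepsilon_i$, the empty sum included. Doob's inequality gives, for $y>0$,

$$\mathbb P\Big(\sup_{\|u_t\|\le R}\langle u_t,\varepsilon\rangle\ge y\Big)\le e^{-y^2/(2R^2)} .$$

Let $Z_+=\sup_t\{2\langle u_t,\varepsilon\rangle-\frac12\|u_t\|^2\}\ge0$. Splitting according to $2(j-1)x\le\|u_t\|^2\le2jx$, we get

$$\mathbb P(Z_+>x)\le\min\Big(1,\sum_{j\ge1}e^{-jx/16}\Big)\le2e^{-x/16}.$$

Hence $\mathbb Ee^{Z_+/32}\le3$. The same holds for the supremum $Z_-$ over the vectors $-(t-c)_+$.

On the cell, $c-f$ is the sum of one vector of each kind, with disjoint supports. The cell thus contributes at most $Z_++Z_-$ to $Z$, and $\mathbb Ee^{(Z_++Z_-)/64}\le3$ by the Cauchy–Schwarz inequality. Different cells are independent. □

**Lemma 5** *For the prior of Section 4.2, the posterior mean $D$ satisfies $\mathbb E\|D-F\|^2\ge(\gamma-C\rho^{39})\Lambda$. On an extension of the probability space there is $G$ such that $G-v$ is centred Gaussian in $\mathcal T$ with covariance $\Sigma^2(I+\Sigma)^{-1}$, and $\mathbb E\|G-D\|^2\le C\rho^{200}\Lambda$.*

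**Proof.** Call the model with $\kappa=0$ the Gaussian model. Its posterior mean is $D_0(Y)=v+\Sigma(I+\Sigma)^{-1}(Y-v)$.

Put $U_j=\langle Y-v-\zeta,\varphi_j\rangle$, which is $\beta_j$ plus a standard normal error. Let $r(\cdot,\tau_j)$ be the ratio of its conditional density given $\zeta$ to the $\mathcal N(0,2)$ density. With $\phi$ the standard normal density, the difference of these two densities at $U$ is

$$\kappa(\tau_j)\frac\rho{c_0}\int\phi\Big(U-\frac{\rho y-\tau_j}{c_0}\Big)\psi(y)\,dy .$$

Expand in powers of $\rho y$ and use the vanishing moments of $\psi$. Each derivative of $\phi$, shifted by a bounded amount, is $O(e^{-U^2/4})$. Hence $|r-1|+|\nabla r|\le C\rho^{200}$ uniformly on $\mathbb R^2$.

The likelihood ratio of $(\zeta,Y)$ with respect to the Gaussian model is $\mathcal L=\prod_jr(U_j,\tau_j)$. In that model $\zeta=B(Y-v)+\zeta^\circ$, where $\zeta^\circ$ is independent of $Y$ and $B=(\Sigma-\Pi)(I+\Sigma)^{-1}$ has norm at most 2. The likelihood ratio of $Y$ alone is therefore $\mathbb E_{\zeta^\circ}\mathcal L$. Tweedie's formula for the posterior mean gives

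$$D-D_0(Y)=\nabla_Y\log\mathbb E_{\zeta^\circ}\mathcal L .$$

For fixed $\zeta^\circ$, the affine map $Y\mapsto(U_j,\tau_j)_j$ is $C$-Lipschitz by (13). So $\|\nabla_Y\log\mathcal L\|^2\le CJ\rho^{400}$, and $\|D-D_0(Y)\|^2$ obeys the same bound.

The two models have the same first and second moments. Hence

$$\mathbb E\|D-F\|^2=\operatorname{tr}\big[\Sigma(I+\Sigma)^{-1}\big]-\mathbb E\|D-D_0(Y)\|^2 ,$$

and the first claim follows from (14).

Given $\zeta$, couple each $U_j$ maximally with $U_j^0\sim\mathcal N(0,2)$, independently over $j$. The bound on $r-1$ gives $\mathbb E(U_j-U_j^0)^2\le C\rho^{200}$. The vector $Y^0=Y+\sum_j(U_j^0-U_j)\varphi_j$ follows the Gaussian model. Since $D_0$ is 1-Lipschitz, $G=D_0(Y^0)$ has the stated properties. □

**Lemma 6** *For the prior of Section 4.2, there is $c_1>0$ such that $N(F)\le(1-4c_1\rho^5)J$ with probability at least $1-\rho$.*

**Proof.** Let $N_j$ be the number of zeros of $F'$ in $I_j$, so that $N(F)\le\sum_jN_j$. Put $\theta_j=\tau_j+c_0\beta_j$. Call $j$ *regular* if

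$$|\xi'(t_j)|\le\rho^{-5},\qquad|\xi'(t_j)-\theta_j|\le\rho^2,\qquad|\xi''|,\,|\xi'''|\le\rho^{-1/2}\ \text{ on }I_j .$$

The standard deviation of $\xi'(t_j)$ is $O(\rho^{-4})$. That of $\xi'(t_j)-\theta_j$ is $O(1/T)$, by the decay of $\varphi$. Those of the higher derivatives are $O(1)$. Use the Gaussian moments of order 200, and the inequality $\sup|X|^{200}\le C\int(|X|^{200}+|X'|^{200})$ on unit intervals. A site is irregular with probability at most $CT\rho^{100}\le C\rho^{77}$.

*Irregular sites.* The function $F'$ is entire, and $\mathbb E|\xi'(z)|^2\le C\rho^{-8}e^{2|\operatorname{Im}z|}$. By subharmonicity, the maximum $M$ of $|F'|$ on the disc $|z-t_j|\le eT/2$ satisfies $\mathbb EM^2\le e^{CT}$. The variable $F'(t_j)$ has a bounded density, as one sees by conditioning on everything but $\beta_j$. Jensen's formula gives $N_j\le\log(M/|F'(t_j)|)$, whence $\mathbb EN_j^2\le CT^2$. By the Cauchy–Schwarz inequality,

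$$\mathbb E[N_j;\ j\text{ irregular}]\le C\rho^{15}.$$

With probability at least $1-C\rho^9$, irregular sites thus contribute at most $\rho^6J$ zeros.

*Regular sites.* By (15), all zeros of $F'$ in $I_j$ lie within $2/\rho$ of $t_j$. There $v'''\ge\rho^{-3}$, so $F'$ is strictly convex and $N_j\le2$. If $\theta_j>2\rho^2$ there is no zero, because

$$F'(t_j+y)\ge\theta_j-\rho^2+0.4\,\rho^{-3}y^2-\rho^{-1/2}|y|\ge\theta_j-1.625\,\rho^2 .$$

Since $\mathbb E\kappa(\tau_j)\asymp\rho^4$, formula (16) gives, for some $c_1>0$,

$$\mathbb P(\theta_j\le2\rho^2)=\frac12+O(\rho^6)+\frac\rho{c_0}\,\mathbb E\kappa(\tau_j)\int_{-1}^{2\rho}\psi\ \le\ \frac12-3c_1\rho^5 .$$

These events are independent given $\zeta$, with conditional probabilities that depend only on $\tau_j$. By (L), the variance of their frequency tends to 0. With probability tending to 1, regular sites therefore contribute at most $(1-5c_1\rho^5)J$ zeros. Adding the irregular sites completes the proof. □
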